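# Robust Indeterminacy in Economic Equilibrium Problems with Finitely Many Consumers and Infinitely Many Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that Debreu's theorem on the generic finiteness of equilibria fails with infinitely many commodities, even for finitely many smooth and strictly concave consumers. For every $m\ge 25$ we construct $m$ utility functions on the positive cone of $\ell^\infty$ which are strictly concave, strictly increasing, Mackey continuous and continuously differentiable, and have negative definite Hessians in every finite set of goods. For every endowment in a nonempty open set, the equilibrium utility vectors form a set of Hausdorff dimension at least $m-14$. The same conclusion holds in every infinite-dimensional Banach space, for suitable concave $C^1$ utilities defined on the whole space. In the opposite direction, consider concave nondecreasing utilities on the positive cone of any ordered vector space which increase strictly along a bundle dominating the endowments. Then there are only finitely many equilibrium utility vectors for almost all population weights and almost all additions of that bundle to the endowments.

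**Keywords** Economic equilibrium · Determinacy · Infinite-dimensional commodity space · Conjugate functions · Hausdorff dimension · Monotone sets

**Mathematics Subject Classifications (2020)** 91B50 · 49J40 · 46N10 · 28A78

## 1 Introduction

Let $E$ be a Banach space of commodity bundles and $X\subset E^*$ a closed subspace of prices. Each of $m$ consumers has an endowment $\omega_j\in E$ and a concave utility $u_j$ defined on a convex subset of $E$. This paper is about the size of the solution set of the system

$$
\left.\begin{aligned}
&\alpha_j p\in\partial u_j(c_j),\quad j=1,\dots,m\\
&\textstyle\sum_{j=1}^m c_j=\sum_{j=1}^m\omega_j\\
&\langle p,c_j-\omega_j\rangle=0,\quad j=1,\dots,m,
\end{aligned}\right\}\tag{1}
$$

in which $p\in X$, $c_j\in E$ and $\alpha_j>0$ are unknown and $\partial u_j$ is the superdifferential. Every solution is a Walrasian equilibrium.

With $f_j(p)=\sup_c\{u_j(c)-\langle p,c\rangle\}$ and $\pi_j=-c_j$, the first line becomes $\pi_j\in\partial f_j(\alpha_jp)$. So (1) is the exchange case of the system whose solvability in reflexive spaces was established by Naniewicz [17, 18]. In his formulation all the nonmonotonicity is carried by the $m$ multipliers $\alpha_j$, however many goods there are. He observes that the set of equilibrium multipliers need not be convex. We ask whether the $m-1$ independent budget equations at least make the solution set finite for most endowments.

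Write $\mathcal U(\omega)\subset\mathbb R^m$ for the set of vectors $(u_j(c_j))_j$ arising from solutions of (1), and $\dim$ for Hausdorff dimension. Equilibria are Pareto optimal, so $\mathcal U(\omega)$ lies in a Lipschitz hypersurface and $\dim\mathcal U(\omega)\le m-1$.

For finitely many goods and smooth preferences, Debreu [6, 7] proved that $\mathcal U(\omega)$ is finite for almost every $\omega$. Weaker smoothness assumptions are treated in [19, 20, 23]. For infinitely many goods, Kehoe and Levine [11] obtained generic finiteness with finitely many additively separable consumers, and found robust continua of equilibria with overlapping generations. Further positive results for separable models are in [4, 5, 12]. Separability was removed by Shannon [24] and by Shannon and Zame [25], whose theorem assumes quadratic concavity with respect to an adapted norm; see also Riedel [21].

These results suggest that, in complete markets with well-behaved utilities, robust indeterminacy requires infinitely many consumers. Our main result shows that it does not. Let $\mathbf 1=(1,1,\dots)$.

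**Theorem 1** *Let $m\ge25$, $E=\ell^\infty$ and $X=\ell^1$. There exist $\varrho>0$ and functions $u_1,\dots,u_m:\ell^\infty_+\to\mathbb R$ satisfying*

- $(H_1)$ *$u_j$ is strictly concave and strictly increasing,*
- $(H_2)$ *$u_j$ is bounded and continuous in the product topology, hence Mackey continuous,*
- $(H_3)$ *$u_j$ is continuously Fréchet differentiable in the interior of $\ell^\infty_+$, with gradient in $\ell^1$,*
- $(H_4)$ *as a function of any finitely many coordinates, $u_j$ is $C^2$ with negative definite Hessian,*

*such that*

$$\dim\mathcal U(\omega)\ge m-14\quad\text{whenever } \|\omega_j-\mathbf 1\|_\infty<\varrho,\ j=1,\dots,m.$$

*The bound already holds for the equilibria with $\frac12\mathbf 1\le c_j\le\frac32\mathbf 1$ for all $j$.*

Thus, on an open set of endowments, the equilibria fill the Pareto frontier up to codimension 13, however large $m$ is. The endowments with at most countably many equilibria are not even dense. They are therefore neither residual nor prevalent in the sense of [1], and the same is true of the distributions of the fixed total endowment $m\mathbf 1$.

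The setting is that of Bewley's existence theorem [2]. With finitely many goods, $(H_1)$ and $(H_4)$ imply by Debreu's argument that interior equilibria are isolated for almost every endowment. Theorem 1 shows that these conditions cannot replace the quantitative hypotheses of [24, 25].

The phenomenon is not special to $\ell^\infty$.

**Theorem 2** *Let $m\ge25$ and $R>0$. Let $E$ be any Banach space and $X\subset E^*$ an infinite-dimensional closed subspace. There exist concave, nonsatiated, continuously Fréchet differentiable functions $u_1,\dots,u_m:E\to\mathbb R$, with gradients in $X$, such that $\dim\mathcal U(\omega)\ge m-14$ whenever $\|\omega_j\|\le R$ for all $j$.*

For reflexive spaces this example can be made to satisfy the hypotheses of the existence result [18, Corollary 3]; see Remark 1.

The earlier indeterminacy results for finitely many consumers that we know are of a different kind. Mas-Colell [14] realizes an arbitrary compact set of equilibrium prices at one endowment. Rigotti and Shannon [22] use incomplete preferences. In Mandler's model [13] an earlier investment stage steers supplies to exceptional values.

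Our examples are robust to changes of endowments, but not to changes in the number of consumers of each type. The last result shows that this is unavoidable. Giving type $j$ the mass $s_j$ amounts to replacing $u_j$ by $u_j(\cdot/s_j)$ and $\omega_j$ by $s_j\omega_j$. On the utilities this is the scaling $f_j(\cdot/\beta_j)$ of [18, Section 8], with $\beta_j=1/s_j$.

**Theorem 3** *Let $E$ be an ordered vector space and $e\in E_+$. Assume that for $j=1,\dots,m$:*

- $(H_5)$ *$u_j:E_+\to\mathbb R$ is concave and nondecreasing, and $t\mapsto u_j(te)$ is strictly increasing,*
- $(H_6)$ *$0\le\omega_j\le e$.*

*For $(s,\tau)\in(0,\infty)^{2m}$ give type $j$ the mass $s_j$ and the endowment $\omega_j+\tau_je$. Let $N(s,\tau)$ be the number of utility vectors of Walrasian equilibria whose price is a positive linear functional with $\langle p,e\rangle=1$. Then $N$ is finite almost everywhere. Moreover, for $R>1$ its upper integral over $[1/R,R]^{2m}$ is bounded by a constant depending only on $m$, $R$ and the functions $t\mapsto u_j(te)$.*

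The construction behind Theorems 1 and 2 works as follows. Consumer $m$ holds a bundle $y$ of $m-1$ distinguished goods. Apart from a numeraire, the remaining goods are arranged in levels. At level $k$ the coarse position of $y$ selects the goods which are heavily traded, and the position of $y$ at the $k$-th scale determines their prices. The budget equations then prescribe a digit expansion for a Lipschitz function of $y$. Many positions give the same digit, so the solutions branch at every level.

A branch can be destroyed at level $k$ if the endowment of a selected good exceeds a very small threshold. But different branches select different goods, and a vector of bounded Euclidean norm exceeds the threshold in only a limited number of coordinates. For $m\ge25$ the branches multiply faster than this number grows.

Two ingredients have precedents elsewhere. Robustness through redundant expansions is the mechanism of the blenders of Bonatti and Díaz [3]. Selecting among many orthogonal directions by a finite-dimensional parameter recalls the nonsmooth norm of Matoušek and Matoušková [15]. The proof of Theorem 3 combines Minty's parametrization of monotone sets [16] with the area inequality for Lipschitz maps; related measure-theoretic arguments appear in [20, 23].

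## 2 Preliminaries

In Sections 2–6 we fix $m\ge25$ and put $d=m-1$. The letter $C$ denotes constants depending only on $m$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Set

$$L=2^{50},\qquad n=L^{2d-25},\qquad \Lambda=24L^{2d},\qquad l(k)=\lfloor 6.2\,k/d\rfloor,$$

$$\gamma_k=2^{-k},\quad \eta_k=L^{-25k},\quad \varepsilon_k=\frac{\eta_k}{\gamma_k},\quad \sigma_k=m\gamma_k,\quad \delta_k=\frac{\gamma_k}{\eta_k\Lambda^{2k}},\quad \zeta_k=\gamma_k^2\delta_k .$$

At level $k$, the numbers $\gamma_k$, $\varepsilon_k$ and $\eta_k$ will be the sizes of trades, prices and incomes, and $\zeta_k$ will be the threshold mentioned above.

**Lemma 1** *We have $l(k)\le k$, $\delta_k\le\gamma_k$ and*

$$\varepsilon_k\big(\Lambda^{2l(k)}+\sigma_k\delta_k\Lambda^{2k}\big)\le(m+1)\gamma_k,\tag{2}$$

$$\zeta_k^{-2}\,n^{-d(l(k)+1)}\le\gamma_k,\tag{3}$$

$$\frac{d\log n}{\log\Lambda}\ge m-14.\tag{4}$$

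*Proof* The first two claims are immediate. For (2), note that $\varepsilon_k\sigma_k\delta_k\Lambda^{2k}=m\gamma_k$ and $\Lambda^{2l(k)}\le(24L^{24.8})^k$. The latter gives $\varepsilon_k\Lambda^{2l(k)}\le(48L^{-0.2})^k\le\gamma_k$.

For (3), we have $\zeta_k^{-2}=(64\cdot24^4L^{8d-50})^k$ and $d(l(k)+1)\ge6.2k$. Since $64\cdot24^4<2^{25}$ and $d\ge24$, the left side of (3) is at most

$$(2^{25}L^{105-4.4d})^k\le(2^{25}L^{-0.6})^k=2^{-5k}.$$

The left side of (4) equals $(d-12.5)/(1+\frac{\log_224}{100d})$, which exceeds $d-13$. $\square$

Only the levels $k\ge k_0$ will carry goods. The integer $k_0$ depends only on $m$, and we shall impose finitely many lower bounds on it. The first is $\sigma_{k_0}\le1/5$, which also gives $\delta_k\le1/10$ for $k\ge k_0$. The radius $\varrho$ will be chosen after $k_0$.

**A Cantor set.** Let $\mathcal I_0=\{[0,1]\}$. Each interval $[z,z+\Lambda^{1-k}]\in\mathcal I_{k-1}$ has the $\Lambda/3=8L^{25}n$ children

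$$[z+3h\Lambda^{-k},\,z+(3h+1)\Lambda^{-k}],\qquad 0\le h<\Lambda/3,$$

and these children form $\mathcal I_k$. Distinct members of $\mathcal I_k$ are at distance at least $2\Lambda^{-k}$. Let $\mathcal Q_k$ be the family of cubes which are products of $d$ members of $\mathcal I_k$, and put

$$K=\bigcap_k\bigcup_{Q\in\mathcal Q_k}Q.$$

The *digits* are $8L^{25}$ equally spaced points of $[-1,1]$, including the endpoints. Every point of $[-1,1]$ is within $L^{-25}/4$ of a digit. Label each $I\in\mathcal I_k$, $k\ge1$, with a digit $D(I)$, so that among the children of any interval each digit occurs exactly $n$ times.

Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[0,1]$ and is supported in $[-\frac12,\frac32]$. For $I\in\mathcal I_k$ with left endpoint $z$, and for $Q=I_1\times\dots\times I_d\in\mathcal Q_k$, put

$$\chi_I(t)=\chi(\Lambda^k(t-z)),\qquad \chi_Q(y)=\prod_i\chi_{I_i}(y_i),\qquad D_k=\sum_{I\in\mathcal I_k}D(I)\chi_I .$$

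For fixed $k$ the functions $\chi_Q$ have disjoint supports, contained in $[-1,2]^d$. The derivatives of $\chi_Q$ and $D_k$ of order $h\le2$ are bounded by $C\Lambda^{hk}$. We abbreviate $D_k(y)=(D_k(y_1),\dots,D_k(y_d))$.

**Two convex functions of a price.** Following [18], we describe consumers through conjugate functions. Fix a smooth convex $\psi$ with $\psi(s)=|s|/2$ for $|s|\ge1$, and define the regularized maximum

$$M(a,b)=\tfrac12(a+b)+\psi(a-b).$$

It equals $\max(a,b)$ when $|a-b|\ge1$. It is convex, and its partial derivatives are nonnegative with sum $1$. Hence, for smooth functions $a$ and $b$,

$$\frac{d^2}{dt^2}M(a(t),b(t))\ge\min\{a''(t),b''(t)\}.\tag{5}$$

For $k\ge k_0$ and $D\in[-1,1]$ define

$$g_k(t)=M\Big(\frac{t^2}2,\ 16.5+5(t-5)+\frac{\delta_k}2(t-5)^2\Big),$$

$$A_k(t,D)=M\Big(\frac{t^2}2,\ 40-5\sigma_kt+\frac{\sigma_k\delta_k}2\big(t-5-\tfrac25D\big)^2\Big).$$

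By (5), $g_k''\ge\delta_k$ and $\partial_t^2A_k\ge\sigma_k\delta_k$. In $g_k$ the second argument of $M$ exceeds the first by $4-\frac12(1-\delta_k)(t-5)^2$. This identity, and the bound $5\sigma_k\le1$ in the case of $A_k$, give the following facts:

- on $[3,7]$ both $g_k$ and $A_k$ equal the second argument of $M$;
- $g_k(t)=t^2/2$ for $t\notin(1,9)$;
- $A_k(t,D)=t^2/2$ for $|t|\ge20$.

For $k\ge k_0$, $1\le i\le d$ and $P\in\mathcal Q_{l(k)}$ put

$$F^{ki}_P(y,t)=(1-\chi_P(y))\frac{t^2}2+\chi_P(y)A_k(t,D_k(y_i)),\qquad y\in\mathbb R^d,\ t\in\mathbb R.$$

**Lemma 2** *The function $F=F_P^{ki}$ is smooth and satisfies $F_{tt}>0$ and*

$$|F-t^2/2|+|F_t-t|\le C\chi_P(y),\tag{6}$$

$$\varepsilon_k\Big(|\nabla_yF|+|\nabla^2_yF|+\frac{|\nabla_yF_t|^2}{F_{tt}}\Big)\le C\gamma_k.\tag{7}$$

*If $y\in K$, then $\nabla_yF(y,t)=0$. In that case $F(y,t)=A_k(t,D_k(y_i))$ for $y\in P$, and $F(y,t)=t^2/2$ for $y\notin P$.*

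*Proof* Put $B=A_k-t^2/2$, so that $F=t^2/2+\chi_PB$. Since $B=0$ for $|t|\ge20$, we have

$$|B|+|B_t|\le C,\qquad |B_D|+|B_{DD}|+|B_{tD}|\le C\sigma_k\delta_k.$$

This gives (6). With $S=\Lambda^{2l(k)}+\sigma_k\delta_k\Lambda^{2k}$, it also gives $|\nabla_yF|+|\nabla_y^2F|\le CS$. Next,

$$F_{tt}\ge1-\chi_P+\chi_P\sigma_k\delta_k>0.$$

By Taylor's formula, every nonnegative $C^2$ function $\varphi$ on $\mathbb R^d$ satisfies $|\nabla\varphi|^2\le2\varphi\sup|\nabla^2\varphi|$. Taking $\varphi=1-\chi_P$, we obtain

$$|\nabla_yF_t|^2\le C\big(\Lambda^{2l(k)}(1-\chi_P)+\chi_P\sigma_k^2\delta_k^2\Lambda^{2k}\big)\le CS\,F_{tt}.$$

Now (7) follows from (2). The last assertions hold because $\chi_P$ is identically $0$ or $1$ on each cube of $\mathcal Q_{l(k)}$, and $D_k$ is constant on each interval of $\mathcal I_k$. $\square$

## 3 Concavity of the Model Utilities

We first build an economy in an auxiliary space $H$. Its elements are families

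$$x=\big(x^0,\ x',\ (x^{ki})_{k\ge k_0,\,1\le i\le d}\big),\qquad x^0\in\mathbb R,\quad x'\in\mathbb R^d,\quad x^{ki}=(x^{ki}_P)\in\mathbb R^{\mathcal Q_{l(k)}},$$

for which the supremum $\|x\|$ of the Euclidean norms of the components $x^0,x',x^{ki}$ is finite. Let $\|x\|_1$ be the sum of these norms, and let $H_1=\{x:\|x\|_1<\infty\}$. Prices lie in $H_1$, with the coordinatewise pairing.

Let $\Theta=(\theta_{ji})$ be the $d\times d$ matrix with entries $2$ on the diagonal and $1$ elsewhere. Its row and column sums equal $m$, and its eigenvalues are $1$ and $m$. Define

$$G_j^{ki}(x)=\varepsilon_k\sum_{P\in\mathcal Q_{l(k)}}\min_{t\in\mathbb R}\{\gamma_k\theta_{ji}g_k(t)+tx_P^{ki}\},\qquad j\le d,$$

$$G_m^{ki}(x)=\varepsilon_k\sum_{P\in\mathcal Q_{l(k)}}\min_{t\in\mathbb R}\{F_P^{ki}(x',t)+tx_P^{ki}\}.$$

Put $V(y)=-\sum_i\exp(-y_i)$ and $\bar w=16.5\,m\sum_{k\ge k_0}\eta_k$. The model utilities $U_1,\dots,U_m$ are given by

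$$
\begin{aligned}
w_j(x)&=x^0-\bar w+\sum_{k,i}G_j^{ki}(x),& U_j(x)&=-\exp(-w_j(x))-\sum_i\theta_{ji}\exp(-x_i'/\theta_{ji}),\quad j\le d,\\
w_m(x)&=x^0+V(x')+\sum_{k,i}G_m^{ki}(x),& U_m(x)&=-\exp(-w_m(x)).
\end{aligned}
$$

**Proposition 1** *If $k_0$ is large enough, each $U_j:H\to\mathbb R$ has the following properties.*

1. *It is continuously Fréchet differentiable, with gradient in $H_1$. On bounded sets it is continuous for coordinatewise convergence.*
2. *It is strictly concave. As a function of any finitely many coordinates it is $C^2$ with negative definite Hessian.*
3. *Its partial derivatives with respect to $x^0,x_1',\dots,x_d'$ are positive.*

*Proof* Each minimum above is attained at a unique point $t_P$. By the implicit function theorem $t_P$ depends smoothly on the finitely many coordinates involved, and

$$\frac{\partial G_j^{ki}}{\partial x_P^{ki}}=\varepsilon_kt_P,\qquad \nabla_{x'}G_m^{ki}=\varepsilon_k\sum_P\nabla_yF_P^{ki}(x',t_P).\tag{8}$$

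For $j\le d$ the minimizer solves $\gamma_k\theta_{ji}g_k'(t_P)=-x_P^{ki}$. The function $g_k'$ is increasing and equals the identity outside $(1,9)$. Therefore

$$t_P=-\frac{x_P^{ki}}{\gamma_k\theta_{ji}}+\rho_P,\qquad |\rho_P|\le8,\qquad \rho_P=0\ \text{ if } |x_P^{ki}|\le\gamma_k.\tag{9}$$

In particular $|t_P|\le9|x_P^{ki}|/\gamma_k$. Also $G_j^{ki}(0)=0$.

For $j=m$, estimate (6) gives

$$|t_P+x_P^{ki}|\le C\chi_P(x'),\qquad \big|G_m^{ki}(x)+\tfrac12\varepsilon_k|x^{ki}|^2\big|\le C\varepsilon_k.\tag{10}$$

Here and below we use the fact that $x'$ lies in the support of at most one $\chi_P$, $P\in\mathcal Q_{l(k)}$.

By (7)–(10), on each bounded subset of $H$ both $|G_j^{ki}|$ and $\|\nabla G_j^{ki}\|_1$ are at most a fixed multiple of $\gamma_k$. The series defining $w_j$ and their gradients therefore converge uniformly on bounded sets. This proves assertion 1.

For $j\le d$ the Hessian of $G_j^{ki}$ in $x^{ki}$ is diagonal with negative entries. For $j=m$, write $F_P=F_P^{ki}$. The second derivative of $G_m^{ki}$ in a direction $(\dot y,\dot x)$ of the variables $(x',x^{ki})$ is

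$$\varepsilon_k\sum_P\Big(\nabla_y^2F_P[\dot y,\dot y]-\frac{(\nabla_y\partial_tF_P\cdot\dot y+\dot x_P)^2}{\partial_t^2F_P}\Big).\tag{11}$$

By (7), the terms containing $\nabla_y^2F_P$ contribute at most $C\gamma_k|\dot y|^2$, and they vanish for $x'\notin[-1,2]^d$. The Hessian of $V$ is negative definite everywhere, and is at most $-\exp(-2)I$ on $[-1,2]^d$. Hence, for large $k_0$, each function

$$\frac{2^{k_0-k}}{2d}V(x')+G_m^{ki}(x)$$

has negative definite Hessian in $(x',x^{ki})$. These functions add up to $w_m(x)-x^0$.

Moreover, (7) and (11) give $|\nabla_{x'}^2G_m^{ki}|\le C\gamma_k$. So the series can be differentiated twice term by term in any finite set of coordinates.

It follows that $w_m-x^0$ is strictly concave in $(x',(x^{ki}))$, and that $w_j-x^0$ is strictly concave in $(x^{ki})$ for $j\le d$. In both cases the Hessian in finitely many of these variables is negative definite. Composition with $s\mapsto-\exp(-s)$ supplies the missing curvature in $x^0$. For $j\le d$, the last sum in $U_j$ supplies it in $x'$. This proves assertion 2.

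Assertion 3 is clear except for $\partial w_m/\partial x_i'$. This derivative equals $\exp(-x_i')$ outside $[-1,2]^d$. On that cube it is at least $\exp(-2)-C\gamma_{k_0}>0$. $\square$

## 4 Existence of Many Solutions

Let $\omega_1,\dots,\omega_m\in H$ with $\|\omega_j\|\le\varrho\le1/m$, and put $r=\sum_j\omega_j$. Call a cube $P\in\mathcal Q_{l(k)}$ *$k$-bad* if $|\omega_{j,P}^{ki}|>\zeta_k$ for some $i$ and $j$. Since $|\omega_j^{ki}|\le\varrho$,

$$\#\{k\text{-bad cubes}\}\le md\,\varrho^2\zeta_k^{-2}.\tag{12}$$

Let $K_\omega$ be the set of points of $K$ which lie in no $k$-bad cube, for any $k\ge k_0$.

To each $y\in K_\omega$ we attach a price and an allocation. Put $\bar t_P^{ki}=-r_P^{ki}/(1+\sigma_k)$ and

$$t_P^{ki}=\begin{cases}\bar t_P^{ki},&y\notin P,\\[2pt] 5+\dfrac{D_k(y_i)}5-\dfrac{r_P^{ki}}{2\sigma_k\delta_k},&y\in P.\end{cases}\tag{13}$$

In the first case $|t_P^{ki}|\le1$. In the second case $P$ is not $k$-bad, so

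$$\frac{|r_P^{ki}|}{2\sigma_k\delta_k}\le\frac{m\zeta_k}{2\sigma_k\delta_k}=\frac{\gamma_k}2,\tag{14}$$

and $t_P^{ki}\in[3,7]$. Define

$$p=\big(1,\ (\exp(-y_i))_i,\ (\varepsilon_kt^{ki})_{k,i}\big),\qquad v=\Theta^{-1}\big(r'-(m+1)y\big).$$

For $j\le d$ put

$$x_{j,i}'=\theta_{ji}(v_j+y_i),\qquad x_{j,P}^{ki}=-\gamma_k\theta_{ji}g_k'(t_P^{ki}),\tag{15}$$

and choose $x_j^0$ so that $w_j(x_j)=v_j$. Finally let $x_m=r-\sum_{j\le d}x_j$.

For each $k$, exactly one cube of $\mathcal Q_{l(k)}$ contains $y$. Hence $|t^{ki}|\le C$, and for $j\le d$ we have $|x_j^{ki}|\le C\gamma_k$ and $|G_j^{ki}(x_j)|\le C\eta_k$. Consequently

$$\|p\|_1\le C,\qquad \|x_j\|_1\le C(\varrho+|y|+\gamma_{k_0}),\quad j\le d.\tag{16}$$

**Proposition 2** *There are maps $\Phi:[0,1]^d\to\mathbb R^d$ and $e_k:K\to\mathbb R^d$, $k\ge k_0$, depending on $\omega$, such that:*

1. *$|\Phi(0)|\le C\varrho$, and $\Phi$ has Lipschitz constant at most $C$;*
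2. *$|e_k|\le C\gamma_k$, and $e_k$ is constant on $K\cap Q$ for each $Q\in\mathcal Q_k$;*
3. *if $y\in K_\omega$ and*

$$\Phi(y)=\sum_{k\ge k_0}\eta_k\big(D_k(y)+e_k(y)\big),\tag{17}$$

*then $p$, $(x_j)$ and $\alpha_j=\exp(-w_j(x_j))$ solve (1) for the utilities $U_j$.*

*Proof* Let $y\in K_\omega$. Markets clear by the definition of $x_m$.

*First order conditions.* For $j\le d$, (15) shows that the minimizers in $G_j^{ki}(x_j)$ are the numbers $t_P^{ki}$. It also gives $\exp(-x_{j,i}'/\theta_{ji})=\alpha_j\exp(-y_i)$. By (8), $\nabla U_j(x_j)=\alpha_jp$.

For consumer $m$ we have

$$x_m'=r'-\Theta v-my=y,\qquad x_{m,P}^{ki}=r_P^{ki}+\sigma_kg_k'(t),\quad\text{where } t=t_P^{ki}.$$

If $y\notin P$, then $x_{m,P}^{ki}=r_P^{ki}+\sigma_kt=-t$. If $y\in P$, then $t\in[3,7]$, and by (13)

$$x_{m,P}^{ki}+\partial_tA_k(t,D_k(y_i))=r_P^{ki}+\sigma_k\delta_k\big(2(t-5)-\tfrac25D_k(y_i)\big)=0.$$

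In both cases Lemma 2 shows that $t$ is the minimizer in the corresponding term of $G_m^{ki}(x_m)$. The same lemma and (8) give $\nabla_{x'}G_m^{ki}(x_m)=0$. Hence $\nabla U_m(x_m)=\alpha_mp$.

*Budget equations.* It suffices to consider $j\le d$, because the last equation then follows by summation. Put

$$\Psi_j(y)=v_j-\omega_j^0+\sum_i\exp(-y_i)\big(\theta_{ji}(v_j+y_i)-\omega_{j,i}'\big),$$

$$J_{j,P}^{ki}(t)=\varepsilon_k\big(\gamma_k\theta_{ji}g_k(t)+t\,\omega_{j,P}^{ki}\big).$$

Since $v$ is an affine function of $y$, the map $\Psi$ is defined on all of $[0,1]^d$. It has Lipschitz constant at most $C$, and $|\Psi(0)|\le C\varrho$. Substituting $x_j^0=v_j+\bar w-\sum_{k,i}G_j^{ki}(x_j)$ gives

$$\langle p,x_j-\omega_j\rangle=\Psi_j(y)+\bar w-\sum_{k,i,P}J_{j,P}^{ki}(t_P^{ki}).\tag{18}$$

Let $b_j=\sum_{k,i,P}J_{j,P}^{ki}(\bar t_P^{ki})$. This number does not depend on $y$. Since $g_k(t)=t^2/2$ for $|t|\le1$, the Cauchy–Schwarz inequality shows that the series converges absolutely and that $|b_j|\le C\varrho^2$.

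The series in (18) differs from $b_j$ only in the terms with $y\in P$. For these terms, (13), (14) and $\delta_k\le\gamma_k$ give

$$|g_k(t_P^{ki})-16.5-D_k(y_i)|\le C\gamma_k.$$

Also $|\omega_{j,P}^{ki}|+|\bar t_P^{ki}|\le C\gamma_k^2$. Summing over $i$, we can therefore write

$$\sum_i\big(J_{j,P}^{ki}(t_P^{ki})-J_{j,P}^{ki}(\bar t_P^{ki})\big)=\eta_k\Big(16.5\,m+\big[\Theta(D_k(y)+e_k(y))\big]_j\Big),\qquad j\le d,$$

with $|e_k(y)|\le C\gamma_k$.

This identity involves only the level $k$. It defines $e_k(y)$ at every $y\in K$ whose cube $P\in\mathcal Q_{l(k)}$ is not $k$-bad, and the value depends only on $P$ and $D_k(y)$. On $k$-bad cubes set $e_k=0$. Then assertion 2 holds.

Finally put $\Phi=\Theta^{-1}(\Psi-b)$. Assertion 1 is clear. By the choice of $\bar w$, the $d$ expressions (18) vanish exactly when (17) holds. $\square$

Let $Q^0=[0,\Lambda^{1-k_0}]^d$, which is a cube of $\mathcal Q_{k_0-1}$.

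**Proposition 3** *Let $k_0$ be large enough, and then $\varrho>0$ small enough. For all endowments with $\|\omega_j\|\le\varrho$, the set $Y$ of solutions of (17) in $K_\omega\cap Q^0$ has dimension at least $m-14$. So does the set of utility vectors of the corresponding equilibria.*

*Proof* *Step 1: a tree of approximate solutions.* Let $Q\in\mathcal Q_k$ with $k\ge k_0-1$. Its lowest vertex $y_Q$ belongs to $K$. Put

$$\operatorname{res}(Q)=\Phi(y_Q)-\sum_{h=k_0}^k\eta_h\big(D_h(y_Q)+e_h(y_Q)\big),$$

and call $Q$ *admissible* if $|\operatorname{res}(Q)|_\infty\le\eta_{k+1}$. The cube $Q^0$ is admissible when $C\varrho\le\eta_{k_0}$.

Let $Q\in\mathcal Q_{k-1}$ be admissible. Then $\operatorname{res}(Q)/\eta_k\in[-1,1]^d$, so there is a vector $D$ of digits with

$$|\operatorname{res}(Q)-\eta_kD|_\infty\le\tfrac14\eta_{k+1}.$$

Exactly $n^d$ cubes $Q'\in\mathcal Q_k$ inside $Q$ satisfy $D_k(y_{Q'})=D$. The terms with $h<k$ are constant on $K\cap Q$. Hence each of these cubes satisfies

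$$|\operatorname{res}(Q')|_\infty\le C\Lambda^{1-k}+\tfrac14\eta_{k+1}+C\gamma_k\eta_k\le\eta_{k+1}.$$

The last inequality holds for all $k\ge k_0$ if $k_0$ is large, because $\Lambda>L^{25}$.

Starting from $Q^0$, we thus obtain a tree of admissible cubes in which every cube has $n^d$ successors. Let $Y^0\subset K\cap Q^0$ be its limit set. Every point of $Y^0$ satisfies (17), since $\Phi$ is continuous and the residuals tend to zero.

*Step 2: many branches avoid the bad cubes.* Let $\nu$ be the probability measure on $Y^0$ which divides the mass of each cube equally among its successors. Then

$$\nu(Q)\le n^{-d(k-k_0+1)}\qquad\text{for all } Q\in\mathcal Q_k,\ k\ge0.\tag{19}$$

For $k<k_0$ this bound is trivial. By (12), (19) and (3),

$$\nu(K\setminus K_\omega)\le\sum_{k\ge k_0}md\,\varrho^2\zeta_k^{-2}\,n^{-d(l(k)-k_0+1)}\le md\,n^{dk_0}\varrho^2 .$$

For small $\varrho$ this is at most $1/2$. Then $Y^0\cap K_\omega\subset Y$ has measure at least $1/2$.

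*Step 3: dimension.* A set of diameter at most $\Lambda^{-k}$ meets at most one cube of $\mathcal Q_k$. By (19), the measure of any Borel set $S$ is therefore bounded by a fixed multiple of $(\operatorname{diam}S)^{d\log n/\log\Lambda}$. By the mass distribution principle [9, Chapter 4], every set of positive $\nu$-measure has dimension at least this exponent. So (4) gives $\dim Y\ge m-14$.

By (15), the utilities of the first $d$ consumers satisfy

$$\log(-U_j(x_j))=-(\Theta^{-1}r')_j+(m+1)(\Theta^{-1}y)_j+\log\Big(1+\sum_i\theta_{ji}\exp(-y_i)\Big).$$

Up to an additive constant, the right side is a smooth map of $y$ which depends only on $m$. Its derivative at $0$ is $(m+1)\Theta^{-1}-(m+1)^{-1}\Theta$. This matrix is positive definite, because the eigenvalues of $\Theta$ are $1$ and $m$. For large $k_0$ the map is therefore bi-Lipschitz on $Q^0$, and the utility vectors also form a set of dimension at least $m-14$. $\square$

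## 5 Economic Equilibrium Problem in $\ell^\infty$

The coordinates $x_P^{ki}$ will be realized as Walsh coefficients. Each of them can then be traded with a bundle of supremum norm one, while Parseval's identity provides the Euclidean bound used in (12).

*Proof of Theorem 1* Divide the coordinates of $\ell^\infty$ into one coordinate $z^0$, a group $z'$ of $d$ coordinates, and finite blocks $\Omega^{ki}$ of size $N_k=\#\mathcal Q_{l(k)}$. The number $N_k$ is a power of $2$. So there are functions $h_P:\Omega^{ki}\to\{-1,1\}$, $P\in\mathcal Q_{l(k)}$, which form an orthonormal basis for the uniform probability on $\Omega^{ki}$. Define $x=Tz$ by

$$x'=z',\qquad x_P^{ki}=\frac1{N_k}\sum_{\iota\in\Omega^{ki}}h_P(\iota)z_\iota,\qquad x^0=z^0+\sum_{k,i}\frac{\gamma_k}{N_k}\sum_{\iota\in\Omega^{ki}}z_\iota .$$

Then $|x^{ki}|\le\|z\|_\infty$ and

$$z_\iota=\sum_Px_P^{ki}h_P(\iota),\qquad\iota\in\Omega^{ki}.\tag{20}$$

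Thus $T:\ell^\infty\to H$ is bounded and injective. It maps finitely supported vectors to finitely supported vectors, and it is coordinatewise continuous on bounded sets. Also $p\circ T\in\ell^1$ for $p\in H_1$. Hence $\hat u_j=U_j\circ T$ has properties 1 and 2 of Proposition 1, with gradient in $\ell^1$.

*Monotonicity.* Let $\|z\|_\infty\le2$ and $\iota\in\Omega^{ki}$. By (8),

$$\frac{\partial(w_j\circ T)}{\partial z_\iota}=\frac1{N_k}\Big(\gamma_k+\varepsilon_k\sum_Pt_Ph_P(\iota)\Big).$$

At most $4\gamma_k^{-2}$ cubes $P$ have $|x_P^{ki}|>\gamma_k$. For $j\le d$, (9) and (20) therefore bound the absolute value of the sum over $P$ by $2\gamma_k^{-1}+32\gamma_k^{-2}$. For $j=m$, (10) and (20) bound it by $C$.

Since $\varepsilon_k\gamma_k^{-3}\to0$, the derivative is positive for all $k\ge k_0$ when $k_0$ is large. Together with property 3, this shows that $\hat u_j$ is strictly increasing on the cube $[-1,2]^{\mathbb N}$.

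Choose a smooth concave $\kappa:[0,\infty)\to[-1,2)$ with $\kappa'>0$, bounded $\kappa''$, and $\kappa(s)=s-1$ on $[0,2]$. Put

$$u_j(c)=\hat u_j\big((\kappa(c_\iota))_\iota\big),\qquad c\in\ell_+^\infty.$$

Property $(H_1)$ holds because $\kappa$ is concave and strictly increasing, while $\hat u_j$ is strictly concave and strictly increasing on the cube. Property $(H_2)$ follows from the continuity of $\hat u_j$ on this compact cube, and $(H_3)$ follows from the chain rule.

In finitely many coordinates, the Hessian of $u_j$ is the sum of a matrix congruent to the Hessian of $\hat u_j$ and a diagonal matrix with entries $\kappa''\,\partial\hat u_j/\partial z_\iota\le0$. This gives $(H_4)$.

*Equilibria.* Let $\omega_j=\mathbf 1+\tilde\omega_j$, where $\|\tilde\omega_j\|_\infty\le\varrho$ and $\|T\tilde\omega_j\|\le\varrho$. Apply Propositions 2 and 3 to the endowments $T\tilde\omega_j$. Take $y\in Y$, with its price $p$ and allocation $(x_j)$.

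For $j\le d$ define a sequence $z_j$ by (20) on the blocks and by $z_j'=x_j'$. By (13) and (15), the restriction of $z_j$ to $\Omega^{ki}$ is the sum of

$$\frac{\gamma_k\theta_{ji}}{1+\sigma_k}(\tilde\omega_1+\dots+\tilde\omega_m)$$

and a multiple of a single function $h_P$, with coefficient at most $C\gamma_k$ in absolute value. Choose $z_j^0$ so that $Tz_j=x_j$. By (16) and $y\in Q^0$,

$$\|z_j\|_\infty\le C(\varrho+\gamma_{k_0}).$$

The vector $z_m=\sum_j\tilde\omega_j-\sum_{j\le d}z_j$ satisfies $Tz_m=x_m$ and a bound of the same form.

For large $k_0$ and small $\varrho$, all the bundles $c_j=\mathbf 1+z_j$ lie between $\frac12\mathbf 1$ and $\frac32\mathbf 1$. There $\kappa$ is affine with slope one, so $\nabla u_j(c_j)=\alpha_j\,p\circ T$. The market and budget equations carry over from $H$. Thus $(p\circ T,(c_j),(\alpha_j))$ solves (1), and $u_j(c_j)=U_j(x_j)$.

The theorem follows from Proposition 3, with radius $\varrho/\max\{1,\|T\|\}$. $\square$

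## 6 Economic Equilibrium Problem in a General Banach Space

We use Dvoretzky's theorem [8] in the following form. For every infinite-dimensional Banach space and every $N$ there is a linear map $S$ from $\mathbb R^N$ into the space with $\frac12|\xi|\le\|S\xi\|\le|\xi|$. The next lemma follows from it by Mazur's standard method.

**Lemma 3** *Let $E$ and $X$ be as in Theorem 2. There is a linear map $T:E\to H$ of norm at most $1$ such that $p\circ T\in X$ for $p\in H_1$, and every $x\in H_1$ equals $Tc$ for some $c\in E$ with $\|c\|\le8\|x\|_1$.*

*Proof* Enumerate the component spaces of $H$ as $W_1,W_2,\dots$. We construct finite-dimensional subspaces $X_h\subset X$ and $E_h\subset E$ by induction.

Put $X'=X_1+\dots+X_{h-1}$. Choose a finite-dimensional $E'\subset E$ which contains $E_1,\dots,E_{h-1}$ and satisfies $\|q'|_{E'}\|\ge\frac12\|q'\|$ for all $q'\in X'$. The annihilator of $E'$ in $X$ is infinite-dimensional. Let $S_h$ be a map from $W_h$ into it, as in Dvoretzky's theorem, and put $X_h=S_hW_h$.

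For $q\in X_h$ and $q'\in X'$ we have $\|q'\|\le2\|q+q'\|$, and hence $\|q\|\le3\|q+q'\|$. Let $Z\subset E$ be the annihilator of $X'$. Then

$$\|q|_Z\|=\operatorname{dist}(q,X')\ge\tfrac13\|q\|,\qquad q\in X_h.$$

Choose a finite-dimensional $E_h\subset Z$ such that $\|q|_{E_h}\|\ge\frac14\|q\|$ for all $q\in X_h$.

Define $T_h:E\to W_h$ by $\xi\cdot T_hc=\langle S_h\xi,c\rangle$. Then $\|T_h\|\le1$, and $T_h$ vanishes on $E_{h'}$ for $h'\ne h$. The adjoint of $T_h|_{E_h}$ is bounded below by $1/8$. So every $\xi\in W_h$ has a preimage in $E_h$ of norm at most $8|\xi|$.

Put $T=(T_h)_h$. A preimage of $x\in H_1$ is obtained by adding the preimages of its components. For $p=(p_h)\in H_1$ we have $p\circ T=\sum_hS_hp_h\in X$. $\square$

*Proof of Theorem 2* Put $u_j=U_j\circ T$. By Proposition 1 and Lemma 3, these functions have the stated properties.

Let $\|\omega_j\|\le\varrho$, and consider an equilibrium $(p,(x_j),(\alpha_j))$ given by Proposition 3 for the endowments $T\omega_j$. By (16), $x_j\in H_1$ for $j\le d$, so $x_j=Tc_j$ for some $c_j\in E$. Put $c_m=\sum_j\omega_j-\sum_{j\le d}c_j$. Then $Tc_m=x_m$, and $(p\circ T,(c_j),(\alpha_j))$ solves (1) with the same utility vector.

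This proves the theorem for $R=\varrho$. For general $R$, replace $u_j(c)$ by $u_j(\varrho c/R)$. $\square$

**Remark 1** Let $X$ be reflexive and $E=X^*$, and take $R=\varrho$. Choose $e\in E$ with $Te=(1,0,0,\dots)$. The equilibrium prices found above are uniformly bounded and take the value $1$ at $e$. The equilibrium bundles are uniformly bounded as well.

Let $E_+$ be the cone generated by a sufficiently small closed ball around $e$. It is closed and normal, and its dual cone $\mathcal K$ contains all these prices. Translate the economy by a large multiple of $e$ and restrict the utilities to $E_+$. The endowments and the equilibrium bundles are then interior to $E_+$, so all the equilibria survive.

Each utility is now finite at $0$ and has no satiation point. Moreover, $\langle p,\omega_j\rangle$ dominates a positive multiple of $\|p\|$ on $\mathcal K$, and the order interval $[0,\sum_j\omega_j]$ is bounded. These are the hypotheses of [18, Corollary 3] with $\phi_j=\langle\cdot,\omega_j\rangle$.

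**Remark 2** The restriction $m\ge25$ comes from the competition between (2) and (3). Inequality (2) limits how finely the traded goods can depend on $y$ without loss of concavity. Inequality (3) requires this dependence to be fine enough to escape every endowment. We do not know the least number of consumers for which an open set of indeterminate endowments exists, nor whether the codimension 13 can be reduced to zero by another construction.

## 7 Case of Variable Populations

In this section $m$ is arbitrary and the notation is that of Theorem 3. An equilibrium for $(s,\tau)$ consists of a positive linear functional $p$ with $\langle p,e\rangle=1$ and bundles $c_j\in E_+$. Each $c_j$ maximizes $u_j$ subject to $\langle p,c-\omega_j\rangle\le\tau_j$, and

$$\sum_js_j(c_j-\omega_j-\tau_je)=0.\tag{21}$$

By (21), all the budget constraints hold with equality.

*Proof of Theorem 3* Fix $R>1$ and consider all equilibria with $(s,\tau)\in[1/R,R]^{2m}$. Put $B=mR^2(1+R)$. By (21) and $(H_6)$ we have $0\le c_j\le Be$. Hence $v_j=u_j(c_j)$ lies in $[u_j(0),u_j(Be)]$.

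The bundle $0$ satisfies the budget constraint strictly. By the Lagrange multiplier theorem for a concave program with one constraint, there is $\alpha_j\ge0$ such that

$$u_j(c)\le v_j+\alpha_j\langle p,c-c_j\rangle,\qquad c\in E_+.\tag{22}$$

Taking $c=2Be$ gives

$$\alpha_j\ge\frac{u_j(2Be)-u_j(Be)}{2B}>0.$$

Put $\lambda_j=1/\alpha_j$, and associate with the equilibrium the two vectors

$$a=(s_jv_j,\ s_j)_{j\le m}\in\mathbb R^{2m},\qquad b=(\lambda_j,\ \tau_j-\lambda_jv_j)_{j\le m}\in\mathbb R^{2m}.$$

They are bounded in terms of $m$, $R$ and the values $u_j(0)$, $u_j(Be)$, $u_j(2Be)$.

Take a second equilibrium, possibly for other parameters, and mark its data with a tilde. By (22) and the budget equality,

$$\lambda_j(\tilde v_j-v_j)+\tau_j\le\langle p,\tilde c_j-\omega_j\rangle.$$

Multiply by $\tilde s_j$, sum over $j$, and apply (21) to the second equilibrium. This gives

$$\tilde a\cdot b\le\sum_j\tilde s_j\tilde\tau_j=\tilde a\cdot\tilde b.$$

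By symmetry $a\cdot\tilde b\le a\cdot b$. Adding the two inequalities yields $(a-\tilde a)\cdot(b-\tilde b)\ge0$, that is,

$$|a-\tilde a|^2+|b-\tilde b|^2\le|(a+b)-(\tilde a+\tilde b)|^2.$$

So the closure of the set of pairs $(a,b)$ is the image of a compact set $Z\subset\mathbb R^{2m}$ under the $1$-Lipschitz map $a+b\mapsto(a,b)$.

The vectors $s$, $v$ and $\tau$ are Lipschitz functions of $(a,b)$ on this closure, because it is bounded and $s_j\ge1/R$. We obtain a Lipschitz map $\Pi:Z\to\mathbb R^{2m}$, given by $a+b\mapsto(s,\tau)$, and $N(s,\tau)\le\#\Pi^{-1}(s,\tau)$. The area inequality [10, 2.10.11] states that

$$\int_{\mathbb R^{2m}}\#\Pi^{-1}(s,\tau)\,ds\,d\tau\le(\operatorname{Lip}\Pi)^{2m}\operatorname{vol}(Z).$$

The right side is bounded in terms of the quantities listed above. This proves the integral bound. Letting $R\to\infty$ along a sequence shows that $N$ is finite almost everywhere. $\square$

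**Remark 3** Theorem 3 applies to the economy of Theorem 1 with $e=2\cdot\mathbf 1$. For equal masses and all small $\tau$, this economy has uncountably many equilibria. For almost all $(s,\tau)$ it has only finitely many equilibrium utility vectors.
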